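# Semi-Crowdsourced Clustering: An Elementary Proof of the Error Bound for the Learned Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-crowdsourced clustering learns a distance metric by regularized regression on a similarity matrix completed from crowd labels. The main theorem of Yi, Jin, Jain, Jain and Yang bounds the error of this metric by $O(\ln n/(\lambda^2\sqrt n))$, where $n$ is the number of annotated objects and $\lambda$ is the smoothing parameter. We give a short proof whose probabilistic core is a count of index tuples followed by Markov's inequality. As in the original setting, the features lie in the unit ball, the annotated objects are sampled at random, and the completion is exact with probability at least $1-n^{-3}$. We correct one misprint in the normalization of the estimator. The proof covers every $\lambda>0$, replaces $\ln n$ by $\sqrt{\ln n}$, and gives an explicit constant independent of the dimension and the number of clusters.

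## 1 Introduction

Crowdclustering [1] groups objects according to similarities reported by human workers. Annotating a large collection is expensive, so Yi et al. [9] proposed *semi-crowdsourced clustering*, in which only $n$ randomly chosen objects are annotated. Their method completes the similarity matrix of these objects, fits a metric to it by regression, and uses that metric to cluster the whole collection.

The guarantee for this method is Theorem 1 of [9]. For features in the unit ball, and under conditions for exact completion taken from [8], the learned metric is within $O(\ln n/(\lambda^2\sqrt n))$ of the smoothed ideal metric with probability $1-3n^{-3}$. The bound has a small failure probability and no dependence on the dimension. The usual way to obtain both properties is an exponential inequality for random vectors in a Hilbert space [5, 6].

We show that no such inequality is needed. Under exact completion, each metric has the form $WW^\top$ for a ridge regression solution $W$, and the proof consists of three steps: (i) bounding the size of $W$ with one scalar inequality; (ii) reducing the error to a single sum of mean-zero matrices, by an identity of Smale and Zhou [6]; (iii) bounding one even moment of that sum by counting its nonzero terms.

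The argument has three advantages: (i) every estimate on the metric is proved here from first principles; (ii) it needs no separate estimates for the two moment matrices, no perturbation bound for an inverse, and no condition relating $\lambda$ to $n$; (iii) it gives a slightly stronger bound, which also accounts for inexact completion. Section 4 discusses earlier work and the origin of each ingredient.

## 2 Error Bound for Regression based Distance Metric Learning

We first define the two metrics to be compared, and then state the bound. We write $|\cdot|_2$ for the Euclidean norm of a vector or the spectral norm of a matrix. We write $|\cdot|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product.

### 2.1 Problem Definition and Framework

An object has a feature vector $\mathbf x\in\mathbb R^d$ and a cluster assignment $\mathbf y\in\{0,1\}^r$ with exactly one nonzero entry. The annotated objects $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_n,\mathbf y_n)$ form a *random sample*. This means either independent draws from a distribution, or a uniformly random $n$-element subset of a finite collection. In the second case, expectations over $(\mathbf x,\mathbf y)$ refer to the uniform distribution on the collection.

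Let $\widehat X=(\mathbf x_1,\dots,\mathbf x_n)$ and $Y=(\mathbf y_1,\dots,\mathbf y_n)^\top$, so that $YY^\top$ is the true similarity matrix of the sample. Define
$$C_X=\mathrm E[\mathbf x\mathbf x^\top],\qquad B=\mathrm E[\mathbf x\mathbf y^\top].$$
For $\lambda>0$, the smoothed ideal metric is
$$M_s=(C_X+\lambda I)^{-1}BB^\top(C_X+\lambda I)^{-1}.$$
The metric learned from a completed similarity matrix $\widehat A\in\mathbb R^{n\times n}$ is
$$\widehat M_s=(\widehat X\widehat X^\top+\lambda nI)^{-1}\widehat X\widehat A\widehat X^\top(\widehat X\widehat X^\top+\lambda nI)^{-1}.\tag{1}$$

**Normalization.** Equation (5) of [9] prints $\lambda m$ in place of $\lambda n$, where $m$ elsewhere denotes the number of crowdsourcing tasks. It must be read as $\lambda n$. Otherwise, with $d=r=\lambda=1$, $\mathbf x=\mathbf y=1$, $\widehat A=YY^\top$ and $m=2n$, we would have $\widehat M_s=1/9$ and $M_s=1/4$ for every $n$.

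**Completion hypothesis.** The theorem of [9] assumes the conditions of [8, Theorem 1]. As stated in [9, Section 2.2], these conditions ensure that the output of the matrix completion step satisfies
$$\Pr(\widehat A=YY^\top)\ge 1-n^{-3}.\tag{2}$$
This guarantee concerns only the labels, and says nothing about features or metrics. We take it in the form given in [9] and do not reprove it. It is the only consequence of those conditions that we use, and only Corollary 2 uses it.

### 2.2 Bounding the Error of the Learned Metric

The following theorem makes no assumption on how $\widehat A$ is produced.

**Theorem 1.** *Let $n\ge2$ and $\lambda>0$. Assume that $|\mathbf x|_2\le1$ for every object and that the annotated objects form a random sample. Then, with probability at least $1-n^{-3}$, for all $\widehat A\in\mathbb R^{n\times n}$,*
$$|M_s-\widehat M_s|_2\le\frac1{\lambda^2}\left(34\sqrt{\frac{\lceil\ln n\rceil}{n}}+\frac{|\widehat A-YY^\top|_2}{n}\right).$$

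Under (2), the last term vanishes except with probability $n^{-3}$. A union bound then gives the main theorem of [9], with a smaller logarithmic factor and a smaller failure probability.

**Corollary 2.** *Assume the hypotheses of Theorem 1 and (2). Then, with probability at least $1-2n^{-3}$,*
$$|M_s-\widehat M_s|_2\le\frac{34\sqrt{\lceil\ln n\rceil}}{\lambda^2\sqrt n}=O\!\left(\frac{\ln n}{\lambda^2\sqrt n}\right).$$

## 3 Proof of Theorem 1

Let $\widehat C=\widehat X\widehat X^\top/n$ and $\widehat B=\widehat XY/n$, and define
$$W=(C_X+\lambda I)^{-1}B,\qquad \widehat W=(\widehat C+\lambda I)^{-1}\widehat B.$$
Then $M_s=WW^\top$, and $\widehat M_s=\widehat W\widehat W^\top$ when $\widehat A=YY^\top$.

### 3.1 Exact Completion and Independent Draws

**Norm step.** The definition of $W$ can be written as
$$\lambda W=\mathrm E\big[\mathbf x(\mathbf y-W^\top\mathbf x)^\top\big].\tag{3}$$
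Take the inner product with $W$ and put $\mathbf u=W^\top\mathbf x$. Since $|\mathbf y|_2=1$ and $|\mathbf u|_2\le|W|_F$,
$$\lambda|W|_F^2=\mathrm E\big[\mathbf u^\top(\mathbf y-\mathbf u)\big]\le\mathrm E\big[|\mathbf u|_2-|\mathbf u|_2^2\big]\le\min\{|W|_F,\ 1/4\}.$$
The same calculation for the empirical distribution applies to $\widehat W$. Hence
$$|W|_F,\ |\widehat W|_F\ \le\ \rho:=\min\Big\{\frac1\lambda,\ \frac1{2\sqrt\lambda}\Big\}.$$

**Residual step.** Define
$$Z_i=\mathbf x_i(\mathbf y_i-W^\top\mathbf x_i)^\top-\lambda W,\qquad S=\sum_{i=1}^nZ_i.$$
Each $Z_i$ has mean zero by (3), and $|Z_i|_F\le1+\rho+\lambda\rho\le L:=2+\rho$. Moreover,
$$S/n=\widehat B-(\widehat C+\lambda I)W=(\widehat C+\lambda I)(\widehat W-W).$$
Since $\widehat C\succeq0$, this gives $|\widehat W-W|_F\le|S|_F/(\lambda n)$. Writing $\widehat W\widehat W^\top-WW^\top=(\widehat W-W)\widehat W^\top+W(\widehat W-W)^\top$, we obtain
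$$|\widehat W\widehat W^\top-M_s|_2\le\frac{2\rho\,|S|_F}{\lambda n}.\tag{4}$$

**Counting step.** Let $k=\lceil\ln n\rceil$, so that $1\le k\le n$, and expand
$$|S|_F^{2k}=\sum_{i_1,\dots,i_{2k}=1}^n\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2k-1}},Z_{i_{2k}}\rangle.$$
If some index $i$ occurs exactly once in a term, that term is linear in $Z_i$, so it has mean zero by independence. Every other term uses at most $k$ distinct indices, which therefore lie in some $k$-element subset of $\{1,\dots,n\}$. There are at most $\binom nk k^{2k}\le(enk)^k$ such terms, and each is at most $L^{2k}$. Thus
$$\mathrm E|S|_F^{2k}\le(enkL^2)^k.\tag{5}$$
By Markov's inequality, $|S|_F\le e^2L\sqrt{nk}$ except with probability at most $e^{-3k}\le n^{-3}$. Substitute this into (4) and use $2\rho L=4\rho+2\rho^2\le 9/(2\lambda)$ to get
$$|\widehat W\widehat W^\top-M_s|_2\le\frac{9e^2}{2\lambda^2}\sqrt{\frac kn}\le\frac{34}{\lambda^2}\sqrt{\frac kn}.\tag{6}$$
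For independent draws, (6) and (2) already prove Corollary 2.

### 3.2 Inexact Completion and Random Subsets

**Inexact completion.** Let $R=(\widehat X\widehat X^\top+\lambda nI)^{-1}\widehat X$. By (1),
$$\widehat M_s-\widehat W\widehat W^\top=R(\widehat A-YY^\top)R^\top.$$
Since $|\widehat X|_2\le\sqrt n$, we have $|R|_2^2\le1/(\lambda^2n)$. This difference therefore has norm at most $|\widehat A-YY^\top|_2/(\lambda^2n)$. Adding (6) proves the theorem for independent draws.

**Random subsets.** Independence was used only to prove (5). Draw objects independently and uniformly from the collection until $n$ distinct ones have appeared. They form a uniformly random $n$-element subset $T$. Let $S$ be the sum of the matrices $Z$ over the first $n$ draws, and let $S_T$ be their sum over $T$.

Given $T$, each of the first $n$ draws is uniform on $T$ by symmetry, so $\mathrm E[S\mid T]=S_T$. Jensen's inequality gives $\mathrm E|S_T|_F^{2k}\le\mathrm E|S|_F^{2k}$. Hence (5) holds for $S_T$, and the rest of the proof is unchanged. $\square$

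## 4 Related Work and Discussion

The estimator and the original error bound are due to Yi et al. [9], who take the completion guarantee from [8]. Their proof is in a supplement that we did not have access to. We therefore compare our argument with the published analyses of ridge regression from which the bound can be derived.

The closest of these is by Smale and Zhou [6, Theorem 1], who bound the distance between the empirical and population ridge solutions. The identity in our residual step is theirs. They control the resulting sum with a variance estimate and a Bernstein-type inequality in Hilbert space, which rests on the martingale inequalities of Pinelis [5]. Park and Muandet [4, Proposition 3.2] use the same identity for vector-valued outputs and need only Chebyshev's inequality. At failure probability $n^{-3}$, however, their bound on $|\widehat W-W|_F$ becomes $n/\lambda$, which does not tend to zero. Our proof stays at their elementary level and reaches the required failure probability, with neither a variance estimate nor an exponential inequality.

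Discarding the terms in which an index occurs once is the classical moment method; see [7, Section 2.1] for scalar sums. It applies unchanged here because an even power of the Frobenius norm is a sum of products of inner products. Inequality (5) is known with better constants. For example, Nguyen-Cung and Nguyen [3, Lemma 1] obtain such a bound from bounded differences and orthogonality. The comparison of sampling with and without replacement is due to Hoeffding [2, Theorem 4].

The two estimates in the norm step are also standard for ridge regression, and our calculation needs both. Using only $\rho\le1/\lambda$ would leave a term of order $\lambda^{-3}$. Using only $\rho\le1/(2\sqrt\lambda)$ would leave a term of order $\lambda^{-3/2}$. Together they give $\lambda^{-2}$ for every $\lambda>0$. Our contribution is to combine these ingredients into a proof of the full bound that calls on no concentration theorem.

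Finally, Theorem 1 shows that exact completion is more than the metric requires. The rate stated in [9] holds for any completion method that achieves $|\widehat A-YY^\top|_2=O(\sqrt n\ln n)$ with probability at least $1-2n^{-3}$.
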